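# The Cost of Reverse Value Iteration in a Disordered Gridworld

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reverse Value Iteration (RVI) solves a uniform gridworld of radius $n$ with $\Theta(n^2)$ backups, where value iteration needs $\Theta(n^3)$. We ask how much disorder this speedup tolerates, and answer up to constant factors for undiscounted problems. If each cell's reward is perturbed by independent bounded noise of size $\delta$, RVI performs $\Theta(n^2+\delta^4n^3)$ backups in expectation, whatever the nondegenerate noise distribution. If instead a small fraction $p$ of the cells move the agent at random, it performs $\Theta(n^2+p^2n^3)$. Any fixed amount of disorder therefore makes RVI cubic. The first result also gives the exact order of the average running time of the Bellman–Ford–Moore algorithm on these grids, at every noise level.

## 1. INTRODUCTION

Value iteration backs up every state in every sweep, even when nothing near that state has changed. Zang, Irani and Isbell [14] proposed RVI to avoid this work. It starts at the terminal states and proceeds in horizons. A state enters the next horizon only if one of its children has just changed by more than a precision $\varepsilon$.

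Their guiding example is a gridworld. A horizon there is a thin ring around the goal, so they expect a speedup proportional to the radius. Their experiments confirm this for uniform rewards. They also show the gain shrinking when some cells become random.

The ring stays thin because the first value to reach a cell is already correct. With unequal rewards, a longer path can be better than a shorter one, and corrections follow behind the ring. How many corrections are there? We prove the following answers.

| Gridworld of radius $n$ | Expected backups of RVI | Linear in the number of states exactly when |
|---|---|---|
| Rewards $-1+\delta\xi_x$ | $\Theta(n^2+\delta^4n^3)$ | $\delta=O(n^{-1/4})$ |
| Small density $p$ of random cells | $\Theta(n^2+p^2n^3)$ | $p=O(n^{-1/2})$ |

The first row is uniform over $0\le\varepsilon<1/2$. The second holds for each fixed $0<\varepsilon<1/2$. The main difficulty is the upper bound in the first row. It requires showing that optimal paths rarely step away from the goal, except within an angle of order $\delta^2$ of an axis.

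Section 2 reviews earlier work and Section 3 defines the two worlds. Section 4 relates backups to paths, Section 5 studies those paths, and Section 6 proves the two theorems. Section 7 discusses their meaning and their limits.

## 2. RELATED WORK

Three lines of research bear on our question: backward orderings of backups, average-case analysis of shortest paths, and first-passage percolation.

Backward orderings were studied in [14] and by Dai and Hansen [4]. On a deterministic problem with $\varepsilon=0$, RVI is a form of the queue-based Bellman–Ford–Moore algorithm.

That algorithm is known experimentally to be slow on square grids with random weights [3]. Meyer [10] and Meyer, Negoescu and Weichert [11] proved superlinear average-case lower bounds, using graphs built for the purpose. We know of no earlier matching bounds for the grid itself. Tracking the dependence on the noise level follows the spirit of smoothed analysis [12].

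Our noisy reward world is first-passage percolation with vertex weights. For edge weights, Krishnan, Rassoul-Agha and Seppäläinen [8] show that long optimal paths exceed the lattice distance by a positive fraction. They also relate paths of restricted length to shifted weights. Their fraction is not explicit, whereas we need its dependence on noise and direction, at every distance. Dembin, Elboim and Peled [5] use weak noise to produce limit shapes with many sides. Basdevant, Enriquez, Gerin and Gouéré [2] describe distances among sparse obstacles at slopes comparable to the obstacle density. The same window of slopes appears for our random cells.

We borrow several ideas. Improving a path locally is a standard device, as in [13]. Lemma 4 refines a concentration and counting argument of Martin [9], whose theorem on directed paths near an axis is our main input. The iteration in Lemma 6 follows the pattern of the John–Nirenberg inequality [7].

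## 3. PROBLEM STATEMENT AND NOTATION

The states are the cells of $S=\{-n,\dots,n\}^2$, and the origin is the only terminal state. An action selects a neighbour in $S$. We take $\gamma=1$ and work with costs $J=-V$. The optimal cost is $J^*$, and $|x|$ is the $\ell^1$ norm.

In the **noisy reward world**, moves are deterministic and leaving $x$ costs $1-\delta\xi_x$, where $0<\delta\le1/2$. The variables $\xi_x$, $x\in\mathbb Z^2$, are i.i.d. in $[-1,1]$, with mean zero and variance $\sigma^2>0$.

In the **random cell world**, taken from [14, Section 8.2], every move costs 1. Each nonterminal cell is independently *random* with probability $p$, and otherwise *plain*. A random cell sends the agent to a uniformly chosen neighbour in $S$, whatever the action.

Positive constants $c,C$ may change from line to line. They depend at most on the law of $\xi$.

A walk $\pi$ from $u$ to $v$ has $|\pi|$ steps, of which $\nu(\pi)$ are vertical. Its *slope* is $\nu(\pi)/|\pi|$, and its *excess* is $\mathrm{ex}(\pi)=|\pi|-|u-v|$. It is *monotone* if its excess is zero. A *path* is a self-avoiding walk, and subpaths are *disjoint* if they share no step.

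Let $\xi(\pi)$ be the sum of $\xi$ over the cells entered by the steps of $\pi$, and put $\mathrm{cost}(\pi)=|\pi|-\delta\xi(\pi)$. For a path starting at $0$, this is what the agent pays to follow it in reverse.

Let $G(u,v)$ be the maximum of $\xi(P)$ over monotone paths $P$ from $u$ to $v$. A path $\pi$ from $u$ to $v$ is *taut* if no such $P$ is cheaper, that is, if

$$\mathrm{ex}(\pi)\le\delta\,\bigl(\xi(\pi)-G(u,v)\bigr).\tag{1}$$

Every subpath of an optimal path in $S$ is taut. Since step costs lie in $[1/2,3/2]$, a taut path has at most $3|u-v|$ steps.

## 4. RVI ON THE GRID

We use RVI with the first optimization of [14]: a backup ignores nonterminal children that have never been backed up, and renormalizes the remaining probabilities. Throughout, $0\le\varepsilon<1/2$.

**Algorithm 1** RVI [14], arranged by horizons

1. Set $J=0$. Let horizon 1 consist of the neighbours of the origin.
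2. For $k=1,2,\dots$, back up each cell of horizon $k$ once.
3. Call a backup *loud* if it changes $J$ by more than $\varepsilon$. After a loud backup, put the cell's nonterminal neighbours in horizon $k+1$.
4. Stop at the first empty horizon.

Horizon $k$ contains only cells with $|x|\equiv k\pmod 2$, so the order within it is irrelevant. A cell $x\ne0$ is first backed up in horizon $|x|$, and that backup is loud. If $B$ counts all backups and $A$ counts the loud ones, then

$$|S|-1\le A\le B\le4A+4.\tag{2}$$

Write $J_k$ for the costs after horizon $k$.

The threshold lets small changes go unreported. With noisy rewards, its effect can be captured by a toll of $\varepsilon/2$ per step. Let $T_k(x)$ be the minimum of $\mathrm{cost}(\pi)+\varepsilon|\pi|/2$ over walks in $S$ from $0$ to $x$ with at most $k$ steps.

**LEMMA 1.** *In the noisy reward world, let $x\neq0$.*

*(a) If $T_k(x)<T_{k-1}(x)$, then $x$ has a loud backup in horizon $k$.*

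*(b) If $\pi$ is an optimal path from $0$ to $x$, then $x$ has at most $1+\mathrm{ex}(\pi)/2$ loud backups.*

PROOF. Put $J_k(x)=\infty$ for $k<|x|$. By induction, $J_k(x)$ is nonincreasing in $k$, and when finite it is the cost of a walk with at most $k$ steps. Hence

$$U_k(x):=\min_{j\le k}\,\bigl(J_j(x)+\varepsilon j/2\bigr)\ge T_k(x).$$

For $k\ge|x|$, let $j$ be the earliest minimizer. Either $j=|x|$, or $x$ changes in horizon $j$ and $J_{j-2}(x)-J_j(x)>\varepsilon$. In both cases that backup is loud. Each nonterminal neighbour $y$ is therefore backed up in horizon $j+1$, giving

$$U_{k+1}(y)\le U_k(x)+1-\delta\xi_y+\varepsilon/2.$$

This inequality also holds when $x$ or $y$ is the origin. Summing it along a walk gives $U_k\le T_k$. Thus $U_k=T_k$, and (a) follows.

For (b), there is a $j\le|\pi|$ with $J_j(x)+\varepsilon j/2\le J^*(x)+\varepsilon|\pi|/2$. At most $1+(j-|x|)/2$ backups of $x$ occur up to horizon $j$. Afterwards its cost can fall by at most $\varepsilon(|\pi|-j)/2$, which allows at most $(|\pi|-j)/2$ further loud backups. □

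With random cells the costs move in the other direction. Let $\Phi$ be the Bellman operator. Thus $\Phi J(x)$ is 1 plus the minimum of $J$ over the neighbours at a plain cell, 1 plus their average at a random cell, and 0 at the origin.

**LEMMA 2.** *In the random cell world, put $J_k(x)=k$ for $k<|x|$. Then $J_{|x|}(x)=|x|$ and*

$$J_{k-1}\le J_k\le\Phi J_{k-1}\le J^*.$$

*If $x$ is backed up in horizon $k$, then $J_k(x)=\Phi J_{k-1}(x)$.*

PROOF. By induction, when $k\le|x|$ every neighbour $y$ of $x$ has $J_{k-1}(y)=k-1$. Ignoring some of them in the first backup therefore makes no difference, and later backups ignore none. So $J_k(x)$ always equals $J_{k-1}(x)$ or $\Phi J_{k-1}(x)$. The inequalities follow by induction from $J_0=0$, because $\Phi$ is monotone and fixes $J^*$. □

## 5. PROPERTIES OF PATHS

The first subsection supplies both lower bounds. The next three supply the upper bound for noisy rewards, and the last one supplies the upper bound for random cells.

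### 5.1 Walks near an Axis

Fix a width $w$. Let strip $i$ consist of columns $(i-1)w+1,\dots,iw$, for $1\le i\le N$. A *lane* is one row of one strip. A walk *crosses* a lane if it traverses it by consecutive right steps.

**LEMMA 3.** *There is an absolute constant $0<\alpha\le1/100$ with the following property. Suppose each lane is marked with probability at least $1/3$, and the markings of different strips are independent. With probability at least $1-e^{-N/144}$, every walk from $0$ that reaches column $Nw$ and has at most $\alpha N$ steps other than right steps crosses at least $N/8$ marked lanes.*

PROOF. Let $y_i$ be the height at which the walk first enters strip $i$, and let $y_0=0$. Then $\sum|y_i-y_{i-1}|\le\alpha N$. For small $\alpha$, the number of such sequences is at most

$$2^{\alpha N}\binom{N+\lfloor\alpha N\rfloor}{N}\le e^{N/144}.$$

For a fixed sequence, Hoeffding's inequality shows that fewer than $N/4$ of its lanes are marked with probability at most $e^{-N/72}$. Take a union bound. Each of these lanes that the walk fails to cross accounts for a different step that is not a right step. So it crosses at least $N/4-\alpha N$ marked lanes. □

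### 5.2 Known Results

Write $G(\ell,h)$ for $G(u,v)$ when $u$ and $v$ are $\ell$ columns and $h$ rows apart. We use four facts.

**(F1)** Let $Z$ be the maximum of $\sum_{x\in X}\xi_x$ over a fixed finite family of sets $X$ of size at most $R$. Then $\mathbb P(|Z-\mathbb EZ|\ge z)\le\exp(64-z^2/(64R))$. This is Talagrand's inequality, in the form of [9, Lemma 3.1].

**(F2)** For every $\eta>0$ there is a $C_\eta$ such that, for all $\ell,h\ge0$,

$$\mathbb EG(\ell,h)\le(2\sigma+\eta)\sqrt{\ell h}+C_\eta h.$$

Indeed, superadditivity bounds $\mathbb EG(\ell,h)$ by $\ell\,g(1,h/\ell)$, where $g$ is the shape function of directed last-passage percolation. Martin [9, Theorem 2.4] proves $g(1,\theta)=(2\sigma+o(1))\sqrt\theta$ as $\theta\downarrow0$. When $h/\ell$ is not small, use $G\le\ell+h$.

**(F3)** $\mathbb EG(\ell,h)\ge(2\sigma-o(1))\sqrt{\ell h}$ as $\min(h,\ell/h)\to\infty$.

For fixed $H$, the variable $G(\ell,H)/(\sigma\sqrt\ell)$ converges in law to the largest eigenvalue of a GUE matrix of order $H+1$ [6, 1]. That eigenvalue has mean $(2+o(1))\sqrt H$. Since $G$ is at least the sum along one fixed path, Fatou's lemma gives the corresponding lower bound on expectations. To get (F3), concatenate $\lfloor h/H\rfloor$ equal rectangles of height $H$, note that the remainder has nonnegative mean, and let $H\to\infty$.

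**(F4)** Suppose sites of $\mathbb Z^2$ are independently bad with probability $\beta$. The expected maximum number of bad sites in a connected set of $j$ sites containing the origin is at most $Cj\sqrt\beta$ [9, Proposition 3.4].

### 5.3 Taut Paths Climb Evenly

Fix integers $r,m\ge1$ and a box $Q$ with $r$ columns and $m$ rows. A walk is *confined* if it starts in $Q$ and has at most $r$ steps, at most $m$ of them vertical. A *system* is a sequence of monotone pieces $P_1,P_2,\dots$ occurring in order along one confined walk, possibly with gaps, such that no cell is entered by two pieces.

**LEMMA 4.** *Let $0<\eta\le1$ and $t\ge0$. With probability at least $1-Ce^{-t}$, the following holds for all integers $1\le k\le2m$ and all reals $1\le F\le r$. Every system with at most $k$ pieces and total length at most $F$ satisfies*

$$\Bigl|\sum_i\xi(P_i)\Bigr|\le(2\sigma+\eta)\sum_i\sqrt{|P_i|\,\nu(P_i)}+C_\eta\sum_i\nu(P_i)+C\sqrt{F(k\Lambda+t)},$$

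*where $\Lambda=\log\frac{4rm}{Fk}$ and $C$ does not depend on $\eta$.*

PROOF. It suffices to bound the sum from above, since the same argument applies to $-\xi$. First fix $k$ and $F=r2^{-j}$, so that $\Lambda\ge(j+1)\log2$. Pad each system to $k$ pieces with empty ones.

Cut every row into blocks of $s=\lceil F/m\rceil$ cells. The *skeleton* of a system records the blocks containing its $2k$ endpoints and the horizontal direction of each piece. Encode the blocks by successive differences of block coordinates, starting from a corner of $Q$. This gives $4k$ integers whose absolute values sum to at most

$$2r/s+2k+2m\le8rm/F.$$

The number of skeletons is therefore at most $2^{5k}\binom{\lfloor8rm/F\rfloor+4k}{4k}\le e^{Ck\Lambda}$.

Fix a skeleton, and let $Z$ be the largest sum over its systems of total length at most $F$. Extend each piece horizontally to the outer ends of its two blocks. The result is a monotone path between endpoints determined by the skeleton, with at most $2(s-1)$ extra steps. By Doob's inequality, the maximum of $|\xi(P)|$ over paths $P$ inside a given block has mean at most $C\sqrt{s-1}$. So for every system with this skeleton, (F2) gives

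$$\mathbb EZ\le(2\sigma+\eta)\sum_i\sqrt{(|P_i|+2(s-1))\,\nu(P_i)}+C_\eta\sum_i\nu(P_i)+Ck\sqrt{s-1}.$$

We have $s-1\le F/m$, $k\le2m$ and $\sum\sqrt{\nu(P_i)}\le\sqrt{km}$. The terms involving $s$ thus add at most $C\sqrt{Fk}$.

Apply (F1) with $z=C\sqrt{F(k\Lambda+t)}$ and sum over skeletons. The failure probability is at most $Ce^{-t-k\Lambda}\le Ce^{-t}2^{-k(j+1)}$. This sums to $Ce^{-t}$ over $k\ge1$ and $j\ge0$. For general $F$, round up to the next value $r2^{-j}$. □

Cutting a path after each vertical step leaves monotone pieces. Taking $\eta=1$, $k=2m$, $F=r$ and $t=m$, we find that with probability at least $1-Ce^{-m}$, every confined path has $|\xi(\pi)|\le C\sqrt{rm}$. On this event, (1) gives

$$\mathrm{ex}(\pi)\le C\delta\sqrt{rm}\quad\text{for every confined taut path }\pi.\tag{3}$$

Given $\zeta$ and $M$, call $Q$ *bad* if there is a confined taut path $I$ with $|I|>r/2$ and $\nu(I)>m/2$ that has the following defect. It contains at most $m/M$ disjoint subpaths, each with slope at most a quarter of the slope of $I$, whose total length exceeds $\zeta|I|$. This event depends only on $Q$ and the eight boxes of the same size around it.

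**LEMMA 5.** *For every $\zeta>0$ there is an $M$, independent of $r,m,\delta$, such that $\mathbb P(Q\text{ is bad})\le e^{-m/M}$ whenever*

$$m\ge M\qquad\text{and}\qquad M\delta^2r\le m\le r/M.$$

PROOF. Here $o(1)$ tends to zero as $M\to\infty$, uniformly in $r,m,\delta$. Let $I$ be a confined taut path from $u$ to $v$ with $|I|>r/2$ and $\nu(I)>m/2$. Take at most $m/M$ disjoint subpaths with the stated slope bound. They contain a fraction $f$ of its steps and a fraction $f'\le f/4$ of its vertical steps. We show that $f=o(1)$ by bounding $\xi(I)$ from both sides.

*Upper bound.* By (3), $\mathrm{ex}(I)\le Cm/\sqrt M$. Exactly $\mathrm{ex}(I)/2$ steps point out of a fixed closed quadrant containing $v-u$. Cut $I$ before and after these steps, and at the ends of the chosen subpaths. This leaves at most $k=\lceil Cm/\sqrt M\rceil$ monotone pieces.

Apply Lemma 4 with $F=r$ and $t=m/\sqrt M$, letting $\eta\to0$ so slowly that $C_\eta/\sqrt M\to0$. Its last two terms are $o(1)\sqrt{rm}$. Apply Cauchy–Schwarz separately inside and outside the chosen subpaths, and use

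$$\sqrt{ff'}+\sqrt{(1-f)(1-f')}\le1-\tfrac12\bigl(\sqrt f-\sqrt{f'}\bigr)^2\le1-f/8.$$

We obtain

$$\xi(I)\le2\sigma(1-f/8)\sqrt{|I|\,\nu(I)}+o(1)\sqrt{rm}.\tag{4}$$

*Lower bound.* The endpoints of $I$ are $(1-o(1))|I|$ columns and $(1-o(1))\nu(I)$ rows apart. Move them horizontally towards each other, to the nearest cells $u',v'$ whose columns are multiples of $\lceil r/m\rceil$. There are at most $Cm^4$ possible pairs $(u',v')$. By (F3), and (F1) with $z=M^{-1/4}\sqrt{rm}$,

$$G(u',v')\ge2\sigma\sqrt{|I|\,\nu(I)}-o(1)\sqrt{rm}$$

for all such $I$, except with probability $Cm^4e^{-cm/\sqrt M}$. The horizontal pieces from $u$ to $u'$ and from $v'$ to $v$ form a system without vertical steps. By the application of Lemma 4 above, they contribute $o(1)\sqrt{rm}$ in absolute value. Since $I$ is taut,

$$\xi(I)\ge G(u,v)\ge2\sigma\sqrt{|I|\,\nu(I)}-o(1)\sqrt{rm}.\tag{5}$$

Now $|I|\nu(I)>rm/4$, so (4) and (5) give $f=o(1)$. The total failure probability is at most $Cm^4e^{-cm/\sqrt M}$. For large $M$ and $m\ge M$, this is below $e^{-m/M}$. □

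### 5.4 Backward Steps Are Rare

Fix $x=(a,b)\neq0$ in $S$ with $a,b\ge0$, and choose an optimal path $\pi$ from $0$ to $x$. Let $D$ be its number of down steps, so that $\nu(\pi)=b+2D$. Put

$$r=3|x|+\lceil\delta^{-2}\rceil,\qquad K=\frac{b}{\delta^2r}.$$

Then $|\pi|\le r$, $K\le b$ and $\delta^2K\le1$. The number $K$ measures the slope in units of $\delta^2$.

For large $K$, we show that $\pi$ has few flat stretches, and then that down steps require flat stretches. Put $L=\delta^{-2}K^{-1/4}$. Let $X(\theta)$ be the set of steps of $\pi$ that lie in some subpath of length at least $L$ and slope at most $\theta$.

**LEMMA 6.** *If $K$ exceeds a large constant, then*

$$\mathbb E\bigl[\,|X(\delta^2K^{1/2})|\,;\ \nu(\pi)\le4b\,\bigr]\le CrK^{-3}.$$

PROOF. Take $M$ from Lemma 5 with $2\zeta=8^{-12}$. Call a pair $(\rho,\mu)$ of powers of two a *scale* if

$$\rho\le2r,\qquad\mu\ge\tfrac12K^{1/4},\qquad\tfrac14\delta^2K^{1/2}\le\mu/\rho\le4\delta^2K^{3/4}.$$

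The last upper bound is at most $4K^{-1/4}$. So for large $K$, Lemma 5 applies to $\rho\times\mu$ boxes at every scale. Tile the plane by these boxes, and let

$$W=\sum_{\text{scales}}7\rho\cdot\#\{\text{bad }\rho\times\mu\text{ boxes met by }\pi\}.$$

*Bounding $W$.* If $\nu(\pi)\le4b$, then $\pi$ meets a connected set of at most $C(r/\rho+b/\mu+1)\le CKr/\rho$ boxes. Divide the boxes into nine classes by their coordinates modulo 3. Within a class they are bad independently, so (F4) applies to each class. For each $\mu$ there are $O(\log K)$ values of $\rho$. Hence

$$\mathbb E[W;\ \nu(\pi)\le4b]\le CrK\log K\sum_{\mu\ge K^{1/4}/2}e^{-\mu/(2M)}\le CrK^{-3}.\tag{6}$$

*One reduction of slope.* Let $\delta^2K^{1/2}\le\theta\le\delta^2K^{3/4}$. We claim that

$$|X(\theta/8)|\le2\zeta|X(\theta)|+W.\tag{7}$$

We use twice the fact that a finite family of intervals has two subfamilies, each consisting of disjoint intervals, that together cover its union.

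Let $I$ be a maximal run of consecutive steps in $X(\theta)$. The covering fact gives $\nu(I)\le2\theta|I|$. The whole path has slope at least $\delta^2K>2\theta$, so $I\ne\pi$. Adding an adjacent step to $I$ must produce slope greater than $\theta$. Thus $\nu(I)\ge\theta|I|-1\ge\theta|I|/2$, because $\theta|I|\ge\theta L\ge K^{1/4}$. Rounding $|I|$ and $\nu(I)$ up to powers of two therefore gives a scale $(\rho,\mu)$.

Suppose $I$ starts in a box of its scale that is not bad. Each subpath defining $X(\theta/8)$ that shares a step with $I$ lies inside $I$, and has at most a quarter of its slope. A disjoint family of these has at most $\rho/L\le4\mu K^{-1/4}\le\mu/M$ members. By the covering fact, at most $2\zeta|I|$ steps of $I$ lie in $X(\theta/8)$.

Now consider a bad box. By tautness, its first and last visits by $\pi$ are at most $3(\rho+\mu)\le6\rho$ steps apart. The runs of that scale which start in it thus have total length at most $7\rho$. This proves (7).

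*Iteration.* Start at $\theta=\delta^2K^{3/4}$ and apply (7) $j=\lfloor\log_8K^{1/4}\rfloor$ times. Since $X(\theta)$ increases with $\theta$,

$$|X(\delta^2K^{1/2})|\le8^{-12j}r+2W\le CrK^{-3}+2W.$$

Together with (6), this proves the lemma. □

**LEMMA 7.** $\mathbb ED\le C\delta^2r\,(1+K)^{-2}$.

PROOF. Let $m_0=\max(4b,\lceil C_1\delta^2r\rceil)$ for a large constant $C_1$, and let $m\ge m_0$. If $m/2<\nu(\pi)\le m$, then $\mathrm{ex}(\pi)\ge2D>m/4$. This contradicts (3), so it has probability at most $Ce^{-m}$. Summing over $m=2m_0,4m_0,\dots$ gives

$$\mathbb E[D;\ \nu(\pi)>m_0]\le Ce^{-m_0}.\tag{8}$$

For bounded $K$ we conclude that $\mathbb ED\le m_0+C\le C\delta^2r$. Assume now that $K$ is large, so that $m_0=4b\ge4K$.

For each $0\le y<b$, remove the up step that follows the last visit of $\pi$ to height $y$. This leaves subpaths $\pi_0,\dots,\pi_b$, where $\pi_y$ begins and ends at height $y$. If $\pi_y$ has $D_y$ down steps, it has $2D_y$ vertical steps. Call it a *detour* if $D_y\ge1$, and call the straight path between its ends its *chord*. By (1),

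$$2D\le\delta\Bigl(\sum\xi(\text{detours})-\sum\xi(\text{chords})\Bigr).\tag{9}$$

Work on the event that $\nu(\pi)\le4b$ and that Lemma 4 holds for a box containing $0$, with $m=4b$, $\eta=1$ and $t=3\log K$. Suppose $D>\delta^2rK^{-2}$. We claim that the detours have total length greater than $2DL$.

If not, take $F=\min(r,2DL)$ and $k=3D$. Cut after their vertical steps, the detours form a system with these parameters. So do the chords, which lie in distinct rows and occur along the walk obtained by straightening all detours. We have $b/D\le K^3$ and $r/F\le K^{9/4}$, so $\Lambda\le C\log K$. Lemma 4, Cauchy–Schwarz and (9) give

$$2D\le C\delta\sqrt{FD\log K}\le CDK^{-1/8}\sqrt{\log K}.$$

This is impossible for large $K$, which proves the claim.

The detours with $|\pi_y|<LD_y$ have total length at most $DL$. The others therefore have total length at least $DL$. Each of those has length at least $L$ and slope at most $2/L\le\delta^2K^{1/2}$. On our event, then,

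$$D\le\delta^2rK^{-2}+|X(\delta^2K^{1/2})|/L.$$

By Lemma 6, the last term contributes at most $C\delta^2rK^{-11/4}$ to $\mathbb ED$. When $\nu(\pi)\le4b$ but the event of Lemma 4 fails, the contribution is at most $2b\cdot CK^{-3}\le C\delta^2rK^{-2}$. The remaining case is covered by (8). □

### 5.5 Steering around Random Cells

**LEMMA 8.** *There is a $p_0>0$ such that in the random cell world with $p\le p_0$,*

$$\sum_{x\in S}\mathbb E\bigl[J^*(x)-|x|\bigr]\le C(pn^2+p^2n^3).$$

PROOF. Let $\Gamma(u)$ be the connected cluster of random cells containing $u$, which is empty if $u$ is not random. We first show that for neighbours $u,v$,

$$J^*(u)\le J^*(v)+1+8|\Gamma(u)|.\tag{10}$$

This is clear unless $u$ is random. In that case, take the graph formed by the grid edges touching $\Gamma(u)$. It has at most $4|\Gamma(u)|$ edges. Until termination, the agent can perform simple random walk on this graph by randomizing at its plain cells. The expected time to reach an adjacent vertex is at most twice the number of edges, which gives (10).

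By symmetry, let $x=(a,b)$ with $a,b\ge0$. Build a monotone path $u_0=x,u_1,\dots$ to the origin as follows. On an axis, go straight. Elsewhere, inspect the cell obtained by decreasing the larger coordinate, or the first in a tie. Move there if it is plain. Otherwise *swerve*, by decreasing the other coordinate. By (10),

$$J^*(x)-|x|\le8\sum_i|\Gamma(u_i)|.$$

*Clusters of size $s\ge2$.* For $i\ge s$, condition on $u_{i-s}$, which depends only on cells of norm at least $|u_{i-s}|$. There are at most $s+1$ possibilities for $u_i$. A cluster of size $s$ containing $u_i$ uses only cells of norm less than $|u_{i-s}|$. A given cell lies in at most $C^s$ connected sets of size $s$, so

$$\mathbb P(|\Gamma(u_i)|=s)\le(s+1)(Cp)^s.$$

For $i<s$ this holds without conditioning. For small $p$, these clusters contribute at most $Cp^2|x|$ in expectation.

*Clusters of size one.* The cell $u_0$ is random with probability $p$. Cells of smaller norm than $u_i$ have not yet been inspected, so

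$$\mathbb P(u_{i+1}\text{ is random})\le p^2+p\,\mathbb P(u_i\text{ is on an axis}).$$

It remains to bound the number of steps on an axis. Until the path reaches one, swerves occur independently with probability $p$.

If it reaches an axis without meeting the diagonal, it makes at least $\min(a,b)$ swerves. Otherwise, let $(h,h)$ be its last diagonal cell before the axis. It then takes at most $h$ steps on the axis, and makes at least $h-1$ swerves in its last $2h$ steps. This second case contributes at most $\sum_{h\ge1}h4^hp^{h-1}\le C$ expected steps. Altogether,

$$\mathbb E[J^*(x)-|x|]\le C\Bigl(p+p^2|x|+p|x|\,\mathbb P\bigl(\mathrm{Bin}(|x|,p)\ge\min(a,b)\bigr)\Bigr).$$

Over the cells of norm $j$, the binomial tails sum to at most $8(1+pj)$. Summing over $j\le2n$ finishes the proof. □

## 6. COMPLEXITY

**THEOREM 1.** *In the noisy reward world, for all $n\ge1$, $0<\delta\le1/2$ and $0\le\varepsilon<1/2$,*

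$$c\,(n^2+\delta^4n^3)\le\mathbb EB\le C\,(n^2+\delta^4n^3).$$

*For $n\ge C\delta^{-2}$, we also have $B\ge c\delta^4n^3$ with probability at least $1-e^{-c\delta^2n}$.*

PROOF OF THE UPPER BOUND. In the first quadrant, half the excess of a path from $0$ is its number of down and left steps. Lemma 7 bounds the former, and by symmetry the latter. For cells of norm $j$, the quantity $R=\delta^2r$ lies between $1$ and $3\delta^2j+2$. The expected total excess of optimal paths to these cells is therefore at most

$$C\sum_{b\ge0}R\,(1+b/R)^{-2}\le CR^2\le C(1+\delta^4j^2).$$

Summing over $j\le2n$ and using Lemma 1(b), we get

$$\mathbb EA\le|S|+C(n+\delta^4n^3).\tag{11}$$

Now apply (2). □

PROOF OF THE LOWER BOUND. For $n\le C\delta^{-2}$ the bound follows from (2). Otherwise let $w=\lceil C_2\delta^{-2}\rceil$, and put

$$N=\lfloor n/(2w)\rfloor,\qquad q=\lfloor\alpha N/3\rfloor.\tag{12}$$

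Mark a lane if the sum of $\xi$ over the lane above it exceeds the sum over its own $w-2$ interior cells by more than $3/\delta$. Since $3/\delta\le3\sqrt{w/C_2}$, the central limit theorem makes this probability at least $1/3$ when the constant $C_2$ is large.

A walk crossing a marked lane can instead step up, follow the lane above, and step down. This adds two steps and changes its cost, including tolls, by less than $2+\varepsilon-3<0$.

Assume the event of Lemma 3. Let $x=(a,b)$ with $n/2\le a\le n$ and $0\le b\le q$. Let $k=|x|+2j$ with $0\le j<q$. A walk attaining $T_k(x)$ has at most $k-a\le3q$ steps other than right steps. It therefore crosses a marked lane, and its improvement stays in $S$. Hence

$$T_{k+2}(x)<T_k(x)=T_{k+1}(x).$$

By Lemma 1(a), each such $x$ has at least $q$ loud backups. Thus $B\ge nq^2/2\ge c\delta^4n^3$. □

**THEOREM 2.** *In the random cell world, let $0<\varepsilon<1/2$. For all $n\ge1$ and $0<p\le1$,*

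$$\mathbb EB\ge c\,(n^2+p^2n^3).$$

*For $p\le p_0$, we also have $\mathbb EB\le C\,(n^2+p^2n^3)/\varepsilon$.*

PROOF OF THE UPPER BOUND. By Lemma 2, the cost of $x$ starts at $|x|$, never decreases, and never exceeds $J^*(x)$. So $x$ has at most $1+(J^*(x)-|x|)/\varepsilon$ loud backups. Apply Lemma 8 and (2). □

PROOF OF THE LOWER BOUND. By (2), we may assume $n\ge C/p$. Take $w=\lceil1/p\rceil$, define $N,q$ by (12), and mark the lanes containing a random cell. Fix a world in which the event of Lemma 3 holds.

For $k\ge\max(|x|,2)$ with $k\equiv|x|\pmod2$, put $\Delta_k(x)=J_k(x)-J_{k-2}(x)$ and

$$\psi_k(x)=\begin{cases}\max(0,\,1-\Delta_k(x)/2)&\text{if $x$ has a loud backup in horizon $k$,}\\1&\text{otherwise.}\end{cases}$$

Then $\psi_k\ge1-\Delta_k/2$. Also $\psi_k(0)=1$ and $\psi_{|x|}(x)=0$. For $x\neq0$ and $k\ge|x|+2$, we claim that

$$\psi_k(x)\le\begin{cases}\max_y\psi_{k-1}(y)&\text{if $x$ is plain,}\\ \tfrac43\operatorname{avg}_y\psi_{k-1}(y)&\text{if $x$ is random,}\end{cases}\tag{13}$$

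where $y$ ranges over the neighbours of $x$.

If no neighbour is loud in horizon $k-1$, this is immediate. Otherwise $x$ is backed up, and Lemma 2 gives $\Delta_k(x)\ge\Phi J_{k-1}(x)-\Phi J_{k-3}(x)$.

At a plain cell, this is at least $\min_y\Delta_{k-1}(y)$. Either the maximum in (13) equals 1, or all neighbours are loud. In the latter case $x$ is loud too, and (13) follows.

At a random cell, we get $1-\Delta_k(x)/2\le\operatorname{avg}_y\psi_{k-1}(y)$. This suffices if $x$ is loud. If it is not, the left side is at least $3/4$, which again gives (13).

Let the agent choose a maximizing neighbour in (13) at each plain cell, and iterate the inequality. With $R$ the number of moves made from random cells,

$$\psi_k(x)\le\mathbb E_{\rm agent}\bigl[(4/3)^R;\ \text{the agent reaches $0$ within $k$ steps}\bigr].$$

Take $x=(a,b)$ with $n/2\le a\le n$ and $0\le b\le q$. Take $k=|x|+2j$ with $1\le j\le q$. A successful trajectory has at most $3q$ steps other than left steps. Lemma 3, applied to its reversal, gives $R\ge N/8$.

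Starting from $Z=1$, multiply $Z$ by $3/2$ whenever a random cell sends the agent left, and by $1/2$ whenever it sends the agent elsewhere. A left move has probability at most $1/2$, so $Z$ is a supermartingale. On success, $Z\ge(3/2)^R3^{-3q}$. Therefore

$$\psi_k(x)\le3^{3q}(8/9)^{N/8}\le3^{N/100}(8/9)^{N/8}<1.$$

So $x$ is loud in each of these $q$ horizons, and $B\ge nq^2/2\ge cp^2n^3$. □

## 7. ANALYSIS

**The speedup.** Synchronous value iteration from zero needs $\Theta(n)$ sweeps in the noisy reward world. A corner changes by at least $1/2$ in each of the first $2n$ sweeps, and all costs are exact after $6n$ sweeps. By Theorem 1, the ratio of its expected backups to those of RVI is

$$\Theta\bigl(\min(n,\delta^{-4})\bigr).$$

This world is deterministic, sparse and has a terminal state, three features that [14] identifies as favourable. Backing up its cells in increasing order of $J^*$ would take one backup each. The loss therefore comes from ordering by horizons.

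**The exponents.** An opportunity to gain by changing rows appears about every $w$ columns, where $w$ is of order $\delta^{-2}$ or $1/p$. A path that must climb much faster than this already has vertical steps to spend. Corrections thus concentrate on about $n^2/w$ cells near the axes, each corrected about $n/w$ times. By (11), when $\delta=o(n^{-1/4})$ the expected fraction of cells with more than one loud backup tends to zero.

**Path lengths.** Take $x=(n,0)$ with $n\ge C\delta^{-2}$. Lemma 7 and the lower bound proof of Theorem 1, with $\varepsilon=0$, show that an optimal path has expected excess $\Theta(\delta^2n)$. For our weights, this identifies the order on the axis of the positive fraction studied in [8].

**Limits.** Both theorems concern the undiscounted planar problem. For a fixed world in which no backup changes a value by exactly $\varepsilon$, continuity gives the same run for all $\gamma$ close enough to 1. We do not treat a fixed $\gamma<1$ as $n\to\infty$. The upper bound of Theorem 2 is proved only for small $p$. Our constants are not explicit, so the theorems do not predict the measured counts in [14].

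## 8. CONCLUSION

We determined the order of the work done by RVI in two disordered gridworlds. It remains linear in the number of states up to reward noise of order $n^{-1/4}$, or a density of random cells of order $n^{-1/2}$. Beyond these thresholds, repeated corrections near the axes dominate. Finding the leading constants, and the corresponding exponents in higher dimensions, remains open.
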